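\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\W}{\mathbin{\mathsf{W}}}
\newcommand{\M}{\mathbin{\mathsf{M}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\true}{\mathsf{tt}}
\newcommand{\false}{\mathsf{ff}}
\newcommand{\last}{\mathit{last}}
\newcommand{\hole}{\square}

\title{Infinite Trace Objectives at Polynomial Cost:\\ Translating LTL to LTLf+ without Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic LTLf+ describes infinite traces by quantifying finite-trace LTLf formulas over prefixes. It is as expressive as Linear Temporal Logic (LTL), and it lets synthesis and planning algorithms work with automata on finite words. The existing translation from LTL to LTLf+ passes through a normal form and can produce exponentially long formulas. We show that this blow-up is avoidable: every future-only LTL formula in negation normal form can be translated in polynomial time into an equivalent LTLf+ formula of polynomial length. Input and output are both written as syntax trees, without shared subformulas, and no fresh propositions are used. The translation approximates each subformula on finite prefixes and marks how far the approximation can be trusted. It keeps these approximations small with the help of clocks extracted from the formula itself. We also show that, when the number of propositions is unbounded, every translation has at least a quadratic blow-up.
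\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL) \citep{P77} is the usual language for stating long-run objectives in verification, reactive synthesis and planning. Strategic reasoning about such objectives normally relies on deterministic automata on infinite words, which are hard to construct and to simplify. The finite-trace logic LTLf \citep{DV13} needs only deterministic finite automata (DFAs), for which the subset construction and efficient minimization are available.

LTLf+ \citep{ADRV25} brings DFAs to infinite traces. Following the hierarchy of \citet{MP90}, it asks an LTLf formula to hold on some, all, infinitely many, or almost all prefixes, and it allows Boolean combinations of such requirements. LTLf+ defines exactly the LTL-definable properties, and it comes with algorithms for synthesis \citep{H25} and for Markov decision processes \citep{DLSWY25}.

Applying these algorithms to an LTL specification requires a translation. \citet{WPDV26} gave the first one. They apply the $\Delta_2$-normalization of \citet{ERS24}, which has one disjunct for each guess about the limit behavior of the subformulas, and then translate each disjunct in linear time. For an input of length $n$, their output has length $2^{O(n)}$. This leaves open whether LTL can be exponentially more succinct than LTLf+.

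\paragraph{Contribution.}
We prove that LTL, in the same negation normal form syntax, can be translated into LTLf+ in \emph{polynomial time} (Theorem~\ref{thm:main}). The output has length $n^{O(1)}$ when written out in full as a tree, and it uses only the propositions of the input. A polynomial is the right order of growth: there are formulas of length $O(n)$, over $2n$ propositions, whose LTLf+ equivalents all have length at least $n^2$ (Proposition~\ref{prop:lower}). The exponent in our upper bound is a large absolute constant, which we do not optimize.

\section{Preliminaries}\label{sec:prelim}

\paragraph{LTL.}
Formulas are built from $\true$, $\false$ and literals by $\X$ and the binary operators $\wedge,\vee,\U,\W,\M,\R$, with their usual semantics. We put $\F\psi=\true\U\psi$ and $\G\psi=\psi\W\false$. The \emph{length} $|\psi|$ is the number of nodes of the syntax tree, and $\neg\psi$ denotes the dual formula, which has the same length.

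Traces are infinite unless called finite. On a given trace, $\psi$ is \emph{recurrent} if it holds at infinitely many positions, and $\psi\approx\chi$ means that $\psi$ and $\chi$ agree at all but finitely many positions. All operators of the grammar are monotone and preserve $\approx$.

An \emph{atom} is a formula $\X^i\lambda$, where $\lambda$ is a literal or a constant. A formula is \emph{prepared} if it is built from atoms by binary operators. We view it as a binary tree with atoms at the leaves, and call the number of nodes of this tree its \emph{weight}. Pushing $\X$ inwards turns any $\varphi$ into an equivalent prepared formula of weight at most $|\varphi|$, with atoms of length at most $|\varphi|$.

\paragraph{LTLf and LTLf+.}
LTLf interprets the same operators on non-empty finite traces. There $\X$ is the strong next, its dual is the weak next $\N$, and $\last=\neg\X\true$. An LTLf+ formula is a Boolean combination of \emph{leaves} $\exists A$, $\forall A$, $\forall\exists A$ and $\exists\forall A$, with $A$ in LTLf. They state that $A$ holds on some, all, infinitely many, and all but finitely many prefixes, respectively.

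\paragraph{Decisive positions.}
A position is \emph{decisive} for $\alpha\U\beta$ and $\alpha\W\beta$ if $\neg\alpha\vee\beta$ holds there, and for $\alpha\M\beta$ and $\alpha\R\beta$ if $\alpha\vee\neg\beta$ holds there. On finite and infinite traces alike, the value of such a formula at $s$ is the value of $\beta$ at the first decisive position $\ge s$. If there is none, it is the \emph{default}: false for $\U,\M$ and true for $\W,\R$. Thus every binary operator $\circ$ has two properties.
\begin{itemize}
\item[(E1)] If $\alpha$ and $\beta$ have the same value at $s$, then $\alpha\circ\beta$ has that value at $s$.
\item[(E2)] At a non-final position $s$, the value of $\alpha\circ\beta$ is a fixed function of its value at $s+1$ and the values of $\alpha,\beta$ at $s$.
\end{itemize}

\paragraph{Convergence.}
Fix a trace $w$. For an LTLf formula $A$, let $A_t=\{s\le t: w[s..t]\models A\}$. We say that $A$ \emph{converges at $s$} if the truth value of $s\in A_t$ is the same for all large $t$. It \emph{converges} if it does so at every position, and then $A_\infty$ is the set of positions where the limit is true. From (E2) we get:
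\begin{itemize}
\item[(C)] If $s\le q$, $A\circ B$ converges at $q$, and $A,B$ converge on $[s,q)$, then $A\circ B$ converges at $s$.
\end{itemize}

\section{Approximating LTL on Finite Prefixes}\label{sec:approx}

A finite prefix does not determine the truth values of an LTL formula, so an LTLf formula that estimates them must sometimes be wrong. We allow errors near both ends of the prefix, and use a second LTLf formula to mark where the reliable part stops.

\begin{definition}[Fence]
An LTLf formula $D$ is a \emph{fence} if, on every trace, $t\in D_t$ for all $t$, $D$ converges, and $D_\infty$ is finite. On a given trace we put
\[
a(D)=1+\max D_\infty,\qquad e_t(D)=\min\{s\in D_t: s\ge a(D)\}\quad\text{for }t\ge a(D),
\]
with $a(D)=0$ if $D_\infty=\emptyset$. A pair $(s,t)$ is \emph{$D$-safe} if $a(D)\le s<e_t(D)$. The positions in $[0,a(D))\setminus D_\infty$ are \emph{enclosed} by $D$.
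\end{definition}

Convergence gives $e_t(D)\to\infty$. So for each $s\ge a(D)$, the pair $(s,t)$ is safe for all large $t$.

\begin{definition}[Approximation]
Let $V$ be an LTLf formula, $D$ a fence and $\psi$ an LTL formula. On a given trace, $(V,D)$ \emph{tracks} $\psi$ if there is an $s_0$ such that, for all $D$-safe $(s,t)$ with $s\ge s_0$,
\[
s\in V_t\iff \psi\text{ holds at }s.
\]
It \emph{approximates} $\psi$ on that trace if moreover $V$ converges. It is an \emph{approximation of $\psi$} if it approximates $\psi$ on every trace. The pair has \emph{cost} $k$ if $|V|,|D|\le k$ and, on every trace, each $D_t$ is a union of at most $k$ intervals.
\end{definition}

For example, $\G\F p$ has the approximation $V=\F p$, $D=\last\vee(p\wedge\neg\X\F p)$. The fence marks the latest $p$. If $p$ is recurrent, this mark moves to infinity, and $V$ is true before it. If there is a final $p$, the mark stops there, and $V$ is false after it.

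We say that $\psi$ \emph{has cost $k$} if an approximation of $\psi$ of cost $k$ is given or has been constructed. Costs are always upper bounds. Each bound below comes with an explicit construction, and all constants hidden in $O(\cdot)$ are absolute.

We use three observations throughout.
\begin{itemize}
\item If $\psi\approx\chi$, then a pair that approximates $\psi$ also approximates $\chi$.
\item Tracking implies convergence at all large positions. By (C), if $A$ and $B$ converge and $(A\circ B,D)$ tracks $\psi$, then it approximates $\psi$.
\item Fences may be enlarged. If $D$ implies a fence $D'$, then $a(D)\le a(D')$, and $e_t(D')\le e_t(D)$ as soon as $e_t(D)\ge a(D')$. So if $(V,D)$ approximates $\psi$, then so does $(V,D')$.
\end{itemize}

\begin{lemma}\label{lem:basic}
An atom $\X^i\lambda$ has cost $O(i+1)$. A Boolean combination has cost linear in the total cost of the occurrences of its operands. If $\psi$ has cost $k$, then $\X\psi$ has cost $O(k)$.
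\end{lemma}
\begin{proof}
For the atom take $(\X^i\lambda,\neg\X^{i+1}\true)$. For a Boolean combination, combine the first components in the same way and take the disjunction of the fences. If $(V,D)$ approximates $\psi$, then $(\X V,D\vee\X D)$ approximates $\X\psi$. Indeed, the new fence extends each interval by one position to the left, so it keeps $a(D)$ and lowers $e_t(D)$ by one for large $t$.
\end{proof}

The next lemma generalizes the example. It selects the first recurrent formula of a list, even if the estimates for the later formulas are unreliable.

\begin{lemma}\label{lem:select}
Let $\kappa_1,\dots,\kappa_m$ be LTL formulas, and put $\rho_0=\false$ and $\rho_j=\G\F(\kappa_1\vee\dots\vee\kappa_j)$. Let $E$ be a fence, and let $(K_1,E),\dots,(K_m,E)$ have cost $k$. Suppose that, on every trace and for every $j$,
\begin{itemize}
\item[(i)] $K_j$ converges at the positions enclosed by $E$, and
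\item[(ii)] if $\rho_{j-1}$ is false, then $(K_j,E)$ approximates $\kappa_j$.
\end{itemize}
Then each $\rho_j$ and each $\kappa_j\wedge\neg\rho_{j-1}$ has cost $O(mk)$. In particular, if $\psi$ has cost $k$, then $\G\F\psi$ has cost $O(k)$.
\end{lemma}
\begin{proof}
Replace each $K_j$ by $K_j\wedge\neg E$. This preserves (ii), and now $K_j$ converges on all of $[0,a)$, where $a=a(E)$. For $j\ge1$ put
\[
A_j=\neg E\U(K_1\vee\dots\vee K_j),\qquad E^j=E\vee(A_j\wedge\neg\X A_j).
\]
On $w[0..t]$, the formula $A_j$ is false on $E_t$, and in each maximal interval outside $E_t$ it holds on an initial segment. So $E^j_t$ has at most $2k$ intervals. If $a>0$, then $A_j$ converges to false at $a-1$, so it converges on $[0,a)$ by (C).

We claim that $E^j$ is a fence, that $(A_j,E^j)$ approximates $\rho_j$, and that, for $j<m$, $(K_{j+1}\wedge\neg A_j,E^j)$ approximates $\kappa_{j+1}\wedge\neg\rho_j$. Together with (ii) for $\kappa_1$, this proves the lemma. Fix a trace.

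Suppose $\rho_j$ is false. By (ii), $K_1,\dots,K_j$ are false at all $E$-safe pairs with large $s$. So is $A_j$, since its witness must precede $e_t(E)$. Thus $(A_j,E)$ approximates $\rho_j$, and $E^j$ converges to a finite set. As (ii) also applies to $K_{j+1}$, the claims follow by enlarging the fence.

Suppose $\rho_j$ is true, and let $\kappa_i$ be the first recurrent formula. By (ii), $K_i$ converges to true at infinitely many positions. Since $E$ converges to false from $a$ on, $A_j$ converges to true at every $s\ge a$. Hence $E^j$ converges and $a(E^j)=a$. For large $t$, $A_j$ holds at $a$, and by the definition of $E^j$ it stays true up to $e_t(E^j)$. So $K_{j+1}\wedge\neg A_j$ is false there, and it converges both below $a$ and from $a$ on.
\end{proof}

\section{Translating Approximations to LTLf+}\label{sec:translate}

Approximations say nothing about position $0$. However, correct values for all subformulas at one late position determine their values at all earlier positions. The prefix quantifiers let us locate such a position.

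We need the chop operation of \citet{WPDV26}, extended to all of LTLf. Put $\lambda^-=\lambda\wedge\neg\last$ for literals and constants, and let $(\cdot)^-$ commute with $\wedge,\vee,\X,\U,\M$. If the outermost operator of $A$ is $\N$, $\W$ or $\R$, put $A^-=\neg((\neg A)^-)\wedge\neg\last$. By induction, $|A^-|=O(|A|)$ and $(A^-)_t=A_{t-1}$ for $t\ge1$.

\begin{theorem}\label{thm:translate}
Let $\varphi$ be a prepared formula of weight $n$. Suppose the subformula at each node has an approximation of cost $k$, those of the atoms being as in Lemma~\ref{lem:basic}. Then one can construct, in time polynomial in $nk$, an LTLf+ formula of length $O(n^5k^4)$ that is equivalent to $\varphi$.
\end{theorem}
\begin{proof}
Let $V_\psi$ be the first component of the approximation of $\psi$, and let $D$ be the disjunction of all $n$ fences. Put $K=nk$ and $Z=\neg D\wedge\X D$. Then $|Z|=O(K)$, and each $Z_t$ has at most $K$ elements. Define
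\begin{align*}
I_0&=\true,& I_{m+1}&=(\neg Z\wedge\neg Z^-)\U(Z\wedge Z^-\wedge\X I_m),\\
\#_{\ge0}&=\true,& \#_{\ge j+1}&=\F(Z\wedge\X\#_{\ge j}),
\end{align*}
and put $\#_j=\#_{\ge j}\wedge\neg\#_{\ge j+1}$ and $H_j=Z\wedge\#_j$. Thus $H_j$ marks the $j$-th last element of $Z_t$. For an atom $\psi$ let $\psi^j=\psi$, and for $\psi=\alpha\circ\beta$ let
\[
\psi^j=\big((H_j\wedge V_\psi)\vee(\neg H_j\wedge\alpha^j)\big)\circ\big((H_j\wedge V_\psi)\vee(\neg H_j\wedge\beta^j)\big).
\]
The translation is
\begin{equation}\label{eq:output}
\bigvee_{m=0}^{K-1}\Big(\exists\forall(I_m\wedge B_m)\wedge\forall\exists(\neg I_{m+1})\Big),
\qquad\text{where }B_m=\bigvee_{j=1}^{K-m}(\#_{m+j}\wedge\varphi^j).
\end{equation}
The formulas $I_m$, $\#_j$ and $H_j$ have length $O(K^2)$. So $|\varphi^j|=O(nK^2)$, and the total length is $O(nK^4)$.

Fix a trace $w$. Write $e_t=e_t(D)$, and let $m^*$ be the number of elements of $Z_\infty$. For large $t$ we have $Z_t\cap[0,e_t)=Z_\infty\cup\{e_t-1\}$, and $e_t-1$ is the $(m^*+1)$-st element of $Z_t$. In particular $m^*<K$.

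For $t\ge1$, the prefix $w[0..t]$ satisfies $I_m$ iff the first $m$ elements of $Z_t$ and of $Z_{t-1}$ exist and coincide. This holds for all large $t$ iff $m\le m^*$. Hence only the disjunct $m=m^*$ can hold, and \eqref{eq:output} reduces to $\exists\forall B_{m^*}$.

Let $t$ be large, and let $Z_t$ have $m^*+j$ elements. On $w[0..t]$, the formula $B_{m^*}$ has the value of $\varphi^j$, and $H_j$ holds exactly at $e_t-1$. We show by induction that $\psi^j$ on $w[0..t]$ agrees with $\psi$ on $w$ throughout $[0,e_t)$. For an atom $\X^i\lambda$ this holds because $e_t\le t-i$. For $\psi=\alpha\circ\beta$, the formula $V_\psi$ is correct at the safe pair $(e_t-1,t)$, so $\psi^j$ is correct there by (E1). At earlier positions the operands are $\alpha^j$ and $\beta^j$, and (E2) carries the agreement down to $0$. Thus, for all large $t$, $w[0..t]\models B_{m^*}$ iff $w\models\varphi$.
\end{proof}

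It remains to find approximations of polynomial cost. We shall see that each operator multiplies the cost by a constant, which suffices for formulas of logarithmic depth. The next three sections deal with long paths in the syntax tree.

\section{Approximating Chains}\label{sec:chains}

A \emph{context} $C$ is a formula with exactly one occurrence of a hole $\hole$, and $C[\psi]$ is the result of filling the hole with $\psi$. A context $C'$ \emph{simulates} $C$ on a trace if $C'[\psi]\approx C[\psi]$ for all $\psi$. Simulation is preserved under composition.

\begin{definition}[Local chain]
A \emph{step} is a context $b\circ\hole$ with $\circ\in\{\wedge,\vee,\U,\R\}$, and $b$ is its \emph{guard}. A \emph{chain} is a possibly empty composition of steps. Its cost is the sum of the costs of its guards. It is \emph{local} if, on every trace, the guard of each $\U$-step fails infinitely often and the guard of each $\R$-step holds infinitely often.
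\end{definition}

A local chain $P$ reads its argument only up to a \emph{horizon} $h_P(s)$. For a $\U$-step this is the first position $\ge s$ where the guard fails, and for an $\R$-step the first where it holds. For a Boolean step or the empty chain it is $s$. For a composition we put $h_{P[P']}(s)=h_{P'}(h_P(s))$. Horizons are non-decreasing and satisfy $h_P(s)\ge s$, so the horizon of a composition is at least that of each factor. On a given trace, the value of $P[\psi]$ at $s$ depends only on the values of $\psi$ on $[s,h_P(s)]$.

Let $\widehat P$ arise from $P$ by deleting the Boolean steps and replacing each $b\R\hole$ by $\neg b\U\hole$. By induction, $\widehat P[\psi]$ holds at $s$ iff $\psi$ holds somewhere in $[s,h_P(s)]$.

\begin{lemma}\label{lem:chain}
Let $P$ be a local chain and $D$ a fence such that every guard $b$ has an approximation $(V_b,D)$. Let $P^*$ and $\widehat P^*$ arise from $P$ and $\widehat P$ by replacing each $b$ by $V_b$. Then $D'=\widehat P^*[D]$ is a fence implied by $D$. On every trace, $a(D')=a(D)$, each $D'_t$ has no more intervals than $D_t$, and the following hold.
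\begin{itemize}
\item[(a)] $h_P(s)<e_t(D)$ for all $D'$-safe pairs $(s,t)$ with large $s$.
\item[(b)] If $(A,D)$ approximates $\psi$, then $(P^*[A],D')$ approximates $P[\psi]$.
\item[(c)] If $A$ converges at the positions enclosed by $D$, then $P^*[A]$ converges at those enclosed by $D'$.
\end{itemize}
In particular, if $P$ and $\psi$ have cost $k$, then $P[\psi]$ has cost $O(k)$.
\end{lemma}

The proof is an induction on the number of steps and is given in Appendix~\ref{app:chains}. The lemma says that a local chain of any length costs only one constant factor. The non-local behavior of a context can be isolated in steps of a special form.

\begin{definition}[Gated chain]
A \emph{flag} is a formula that, on every trace, has the same value at all positions. For a flag $f$, the step $f\U\hole$ is an \emph{$\F$-gate} and the step $\neg f\R\hole$ is a \emph{$\G$-gate}. The gate is \emph{open} on the traces where $f$ is true. A \emph{gated chain of width $m$} is a composition of at most $m$ \emph{parts}, each a gate or a local chain.
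\end{definition}

An open gate acts as $\F$ or $\G$, and a gate that is not open acts as the identity.

\begin{lemma}\label{lem:gates}
Let $\circ$ be a binary operator and let $b$ have cost $k$. Each of $b\circ\hole$ and $\hole\circ b$ is simulated, on all traces, by a gated chain of width $3$ and cost $O(k)$. If $\psi$ also has cost $k$, then $b\circ\psi$ has cost $O(k)$.
\end{lemma}
\begin{proof}
The Boolean cases are immediate. Distinguishing whether $\neg b$, respectively $b$, is recurrent gives
\[
b\U x\approx(\F\G b)\U\big((b\wedge\G\F\neg b)\U x\big),\qquad
b\R x\approx(\G\F b)\R\big((b\vee\F\G\neg b)\R x\big).
\]
Each right-hand side is a gate applied to a local step. The other cases only add Boolean steps:
\begin{align*}
b\W x&\approx\F\G b\vee(b\U x), & x\M b&\approx b\U(b\wedge x), & x\R b&\approx\F\G b\vee(b\U(b\wedge x)),\\
b\M x&\approx\G\F b\wedge(b\R x), & x\W b&\approx b\R(b\vee x), & x\U b&\approx\G\F b\wedge(b\R(b\vee x)).
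\end{align*}
All guards have cost $O(k)$ by Lemmas~\ref{lem:basic} and~\ref{lem:select}. For the last claim, apply Lemma~\ref{lem:chain} to the local parts. For the gate use $f\U x\approx x\vee(f\wedge\G\F x)$ or its dual.
\end{proof}

\section{Compressing Gated Chains}\label{sec:compress}

We now reduce a gated chain to constant width while keeping a single hole. Suppose the innermost open gate is an $\F$-gate. Then all that matters about its argument is whether it is recurrent. We would like to pass this argument outwards and test it at one final gate. The local chains on the way may erase it, and disabling them step by step would take too many copies of the flags. Instead, we stretch each occurrence of the argument to an interval long enough to survive the next local chain. Given a slow enough clock, this takes two steps.

\begin{definition}[Slow clock]
A \emph{clock} is a formula that is recurrent on every trace. The positions where it holds are its \emph{ticks}. For a local chain $P$, let $\sigma_P=P[\true]\wedge\neg P[\false]$. A clock is \emph{slow for $P$} on a trace if $\sigma_P$ is not recurrent, or if for all consecutive ticks $p<q$ there is a position $s$ satisfying $\sigma_P$ with $[s,h_P(s)]\subseteq(p,q]$.
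\end{definition}

\begin{lemma}\label{lem:compress}
Let $\Gamma$ be a gated chain of width $m$, let $\kappa$ be a clock, and let $\chi_0,\chi_1$ be formulas, all of cost $k$. There is a gated chain $\Gamma'$ of width $4$ and cost $O(m^2k)$ that simulates $\Gamma$ on every trace on which $\chi_0\approx\Gamma[\false]$, $\chi_1\approx\Gamma[\true]$, and $\kappa$ is slow for all local parts of $\Gamma$.
\end{lemma}
\begin{proof}
Number the parts from the hole outwards. Let the flag $f_i$ state that some gate among the first $i$ parts is open, and that the first such gate is an $\F$-gate. Define $g_i$ in the same way for $\G$-gates. These are Boolean combinations that use the flag of each gate at most $m$ times, so they have cost $O(mk)$. For a flag $f$, let
\[
L_f=(f\wedge\neg\kappa)\U\big((f\wedge\X\neg\kappa)\U\hole\big),\qquad
\overline L_f=(\neg f\vee\kappa)\R\big((\neg f\vee\X\kappa)\R\hole\big).
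\]
These two chains are dual to each other, and they are local because $\kappa$ is a clock. If $f$ is false, both act as the identity. If $f$ is true, $y$ holds at $s$, and $p<q$ are the last two ticks $\le s$, then $L_f[y]$ holds throughout $(p,q]$.

Obtain a local chain $Q$ from $\Gamma$ by deleting the gates and replacing each local part $P$, with number $i$, by
\[
\widetilde P=(\neg f_i\vee\sigma_P)\wedge\Big((g_i\wedge\neg\sigma_P)\vee P\big[L_{f_i}[\overline L_{g_i}]\big]\Big).
\]
Put
\[
\Gamma'=\chi_0\vee\Big(\chi_1\wedge\big(f_m\U(\neg g_m\R Q)\big)\Big).
\]
This has width $4$. By Lemma~\ref{lem:chain} each $\sigma_P$ has cost $O(k)$, so $\Gamma'$ has cost $O(m^2k)$.

Fix a trace as in the statement and a formula $\psi$. If some $\sigma_P$ is not recurrent, then $P[y]\approx P[\false]$ for all $y$ by monotonicity. Then $\Gamma[\psi]\approx\chi_0\approx\chi_1\approx\Gamma'[\psi]$. So assume that every $\sigma_P$ is recurrent.

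If no gate is open, then $Q[\psi]$ agrees with $\Gamma[\psi]$. Since $\Gamma[\psi]$ lies between $\Gamma[\false]$ and $\Gamma[\true]$, we get $\Gamma'[\psi]\approx\Gamma[\psi]$.

Suppose the first open gate is an $\F$-gate, and let $x$ be its argument in $\Gamma[\psi]$. If $x$ is recurrent, then so is the argument of this gate in $\Gamma[\true]$, and hence $\Gamma[\psi]\approx\Gamma[\true]$. If $x$ is not recurrent, then likewise $\Gamma[\psi]\approx\Gamma[\false]$. On this trace $\Gamma'[\psi]$ agrees with $\chi_0\vee(\chi_1\wedge\F Q[\psi])$. It therefore suffices to show that $Q[\psi]$ is recurrent iff $x$ is.

Below the gate, each $\widetilde P$ acts as $P$, so these parts compute $x$. Above it, $\widetilde P$ maps $y$ to $\sigma_P\wedge P[L_{\true}[y]]$. If $y\approx\false$, the result is $\approx\sigma_P\wedge P[\false]$, which is false everywhere. If $y$ is recurrent, then $L_{\true}[y]$ holds throughout infinitely many intervals $(p,q]$ between consecutive ticks. Each contains an interval $[s,h_P(s)]$ with $\sigma_P$ true at $s$. At such an $s$, the formula $P[L_{\true}[y]]$ has the value of $P[\true]$, which is true. So $\widetilde P[y]$ is recurrent iff $y$ is, as required.

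The case of a $\G$-gate is dual. Above the gate, $\widetilde P$ maps $y$ to $\neg\sigma_P\vee P[\overline L_{\true}[y]]$, which fails infinitely often iff $y$ does.
\end{proof}

\section{Finding a Slow Clock}\label{sec:clock}

A slow clock need not exist. On a trace of period two, for instance, every clock ticks at least at every second position. On such a trace, however, no operator waits long for a decisive position, and the formula can be approximated directly. We show that one of these two options is always available. If some operator has long waits infinitely often, then the first such operator supplies a clock.

\begin{definition}[Sketch]
A \emph{sketch} is a tree whose leaves carry LTL formulas, whose binary nodes carry binary operators, and whose unary nodes carry local chains. We identify it with the formula it denotes. Its cost is the total cost of its leaves and chains.
\end{definition}

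\begin{lemma}\label{lem:clock}
Let $T$ be a sketch with at most $m$ nodes and $\mathcal P$ a set of at most $m$ local chains, where $T$ and each chain have cost $k$. There are a flag $\delta$ and a clock $\kappa$ such that
\begin{itemize}
\item[(a)] on every trace where $\delta$ is false, $\kappa$ is slow for all $P\in\mathcal P$, and
\item[(b)] $\delta$, $\delta\wedge T$ and $\kappa$ have cost $O(m^5k)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S$ be the composition of the chains $(\neg\sigma_P\wedge\G\F\sigma_P)\U\widehat P$ over all $P\in\mathcal P$. It is local, it has cost $O(mk)$, and $\widehat S=S$. If $\sigma_P$ is recurrent and $s$ is its first occurrence at or after a position $p$, then
\begin{equation}\label{eq:dominate}
h_P(s)\le h_S(p).
\end{equation}

Number the nodes $1,\dots,n$, with children before parents, and let $\psi_j$ be the formula denoted by node $j$. If node $j$ carries a binary temporal operator, let $d_j$ be the Boolean combination of its operands that defines its decisive positions, and put
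\[
\kappa_j=d_j\wedge\X\neg S[d_j].
\]
For other nodes put $\kappa_j=\false$, and put $\kappa_{n+1}=T$. With $\rho_j$ as in Lemma~\ref{lem:select}, define
\[
\delta=\neg\rho_n,\qquad \kappa=\delta\vee\bigvee_{j\le n}(\kappa_j\wedge\neg\rho_{j-1}).
\]

(a) If $\delta$ is true, $\kappa$ holds everywhere. Otherwise $\kappa$ agrees with the first recurrent $\kappa_j$. So $\kappa$ is a clock. In the second case, let $p<q$ be consecutive ticks. Then $d_j$ holds at $q$ but nowhere in $[p+1,h_S(p+1)]$. Hence $h_S(p+1)<q$, and \eqref{eq:dominate} shows that $\kappa$ is slow for each $P\in\mathcal P$.

(b) We construct the input for Lemma~\ref{lem:select}. Let $D^0$ be the disjunction of the fences of all leaves of $T$, all guards of chains in $T$, and all guards of $S$. Define $V^j$ and $D^j$ as follows, where $i,i'$ are the children of node $j$.
\begin{itemize}
\item At a leaf, $V^j$ is the first component of its approximation, and $D^j=D^{j-1}$.
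\item At a Boolean operator $\circ$, put $V^j=V^i\circ V^{i'}$ and $D^j=D^{j-1}$.
\item At a local chain $P$, put $V^j=P^*[V^i]$ and $D^j=\widehat P^*[D^{j-1}]$.
\item At a temporal operator $\circ$, put $D^j=S^*[D^{j-1}]$ and
\[
V^j=\begin{cases}
(V^i\wedge\neg D^{j-1})\circ(V^{i'}\wedge\neg D^{j-1})&\text{if }\circ\in\{\U,\M\},\\
(V^i\vee D^{j-1})\circ(V^{i'}\vee D^{j-1})&\text{if }\circ\in\{\W,\R\}.
\end{cases}
\]
\end{itemize}
In the last case both operands take the default value of $\circ$ wherever $D^{j-1}$ holds. By Lemma~\ref{lem:chain}, the $D^j$ are increasing fences with a common value $a=a(D^j)$. We claim that, on every trace,
\begin{itemize}
\item[(1)] $V^j$ converges at the positions enclosed by $D^j$, and
\item[(2)] if $\rho_j$ is false, then $(V^j,D^j)$ approximates $\psi_j$.
\end{itemize}
Both properties persist when $D^j$ is replaced by a later fence. We use induction on $j$. Leaves and Boolean nodes are immediate, and chains are covered by Lemma~\ref{lem:chain}(b,c).

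Let $j$ be a temporal node. Both operands of $V^j$ converge on all of $[0,a)$, and if $a>0$ both converge to the default at $a-1$. So (1) follows from (E1) and (C).

For (2), assume $\rho_j$ is false. The operands converge by induction, so it suffices to prove tracking. Let $(s,t)$ be $D^j$-safe with $s$ large, and put $e=e_t(D^{j-1})$. On $[s,e)$ the operands have the values of $\psi_i$ and $\psi_{i'}$, and at $e$ both have the default value. Also $h_S(s)<e$ by Lemma~\ref{lem:chain}(a).
\begin{itemize}
\item If $d_j$ is not recurrent, then $\psi_j$ has no decisive position from $s$ on, and the first one for $V^j$ is $e$. Both take the default value at $s$.
\item If $d_j$ is recurrent, let $p$ be its last occurrence before $s$. As $s$ is large, so is $p$, and therefore $\kappa_j$ fails at $p$. So the next occurrence of $d_j$ lies in $[s,h_S(p+1)]\subseteq[s,h_S(s)]\subseteq[s,e)$. It is the first decisive position for both $\psi_j$ and $V^j$, and they agree at $s$.
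\end{itemize}
This proves the claim.

Now put $D^{n+1}=S^*[D^n]$ and $E=D^{n+1}\vee\X D^{n+1}$. For a temporal node $j$, let $d_j^*$ be $d_j$ with $V^i,V^{i'}$ in place of $\psi_i,\psi_{i'}$, and put $K_j=d_j^*\wedge\X\neg S^*[d_j^*]$. For other nodes put $K_j=\false$, and put $K_{n+1}=V^n$.

If $s$ is enclosed by $E$, then $s$ and $s+1$ are enclosed by $D^{n+1}$. So hypothesis (i) of Lemma~\ref{lem:select} follows from (1) and Lemma~\ref{lem:chain}(c). Each $K_j$ is formed from formulas $V^i$ with $i<j$. So hypothesis (ii) follows from (2), Lemma~\ref{lem:chain}(b), and the construction for $\X$ in Lemma~\ref{lem:basic}.

It remains to count. Each $D^j$ contains one copy of $D^{j-1}$ and $O(mk)$ further symbols. So all fences have length $O(m^2k)$, and they have $O(mk)$ intervals. Each $V^j$ contains one copy of the formula of each child and $O(m^2k)$ further symbols. As $T$ is a tree, each $(K_j,E)$ has cost $O(m^3k)$. Lemma~\ref{lem:select} gives cost $O(m^4k)$ for $\delta$, for $\delta\wedge T=\kappa_{n+1}\wedge\neg\rho_n$, and for each disjunct of $\kappa$.
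\end{proof}

\section{Putting It All Together}\label{sec:together}

We contract the syntax tree in rounds, each of which reduces the number of pieces to about its square root. By Lemmas~\ref{lem:compress} and~\ref{lem:clock}, the overhead of a round is polynomial in the current number of pieces, however large the pieces are. The product of these overheads is therefore polynomial.

\paragraph{Bridges.}
The pieces come from the tree decomposition of \citet{GMT88}. We verify the properties we need. Fix a prepared formula and an integer $\theta\ge1$. The \emph{rank} of a node whose subtree has weight $x$ is $\lfloor(x-1)/\theta\rfloor$. It is at least the sum of the ranks of its children. An inner node is \emph{$\theta$-critical} if its rank exceeds that of each child.

Consider a node that is the root or a child of a critical node. If its rank is $0$, we call its subformula \emph{small}. Otherwise, repeatedly pass to the unique child of the same rank until a critical node is reached. Replacing the subtree of that critical node by a hole leaves a possibly empty context, called a \emph{$\theta$-bridge}. The formula is thus divided into critical nodes, one bridge above each of them, and small subformulas.

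\begin{lemma}\label{lem:bridges}
Consider a prepared formula of weight $n$.
\begin{itemize}
\item[(a)] It has at most $2n/\theta$ nodes that are $\theta$-critical.
\item[(b)] Its small subformulas have weight at most $\theta$, and so do $C[\true]$ and $C[\false]$ for each $\theta$-bridge $C$.
\item[(c)] If $\theta$ divides $\theta'$, then each $\theta'$-bridge is a composition of $\theta$-bridges and of contexts $b\circ\hole$ or $\hole\circ b$ located at $\theta$-critical nodes, where $b$ has weight at most $\theta'$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A subtree of rank $0$ has no critical node. A subtree of rank $g\ge1$ has at most $2g-1$, by induction. Indeed, if both children have positive ranks $g_1,g_2$, the count is at most $(2g_1-1)+(2g_2-1)+1\le2g-1$. Otherwise at most one child contributes, and the root contributes only if the rank increases.

(b) Rank $0$ means weight at most $\theta$, and the weights of two subtrees of equal rank differ by less than $\theta$.

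(c) The $\theta'$-rank is a non-decreasing function of the $\theta$-rank, so $\theta'$-critical nodes are $\theta$-critical. All nodes on the path to the hole of a $\theta'$-bridge have positive $\theta$-rank. At a node that is not $\theta$-critical, this path must follow the child of equal $\theta$-rank, since the other child has rank $0$. Cutting the path at its $\theta$-critical nodes gives the decomposition, and (b) bounds the weight of $b$.
\end{proof}

\begin{proposition}\label{prop:cost}
There is an absolute constant $c$ with the following property. Let $\varphi$ be a prepared formula of weight at most $2^u$, where $u\ge0$ is an integer, and let $\true$, $\false$ and the atoms of $\varphi$ have cost $\ell$. Then $\varphi$ has an approximation of cost $\ell\,2^{cu}$, computable in time polynomial in $\ell\,2^u$.
\end{proposition}
\begin{proof}
We use induction on $u$ and choose $c$ at the end. For $u\le1$ the formula is an atom. For $u\ge2$, put $u_0=u$ and $u_{r+1}=\lfloor u_r/2\rfloor$, stopping at the index $z$ with $u_z=1$. Let $\theta_r=2^{u-u_r}$. By induction, prepared formulas of weight at most $\theta_r$ over the same atoms and constants have cost $\ell\theta_r^c$.

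\emph{Invariant.} At level $r$ we have flags $\delta_0,\dots,\delta_{r-1}$. For each $\theta_r$-bridge we have a gated chain of width $4$ and cost $k_r$, which simulates the bridge on all traces where these flags are all false. Since $\theta_0=1$, all $\theta_0$-bridges are empty, and we start with empty chains and $k_0=0$.

Let $T_r$ arise from $\varphi$ by replacing each $\theta_r$-bridge by its gated chain. We regard $T_r$ as a sketch whose leaves are the small subformulas and the guards of the gates. By Lemma~\ref{lem:bridges}, it has $O(2^{u_r})$ nodes and cost $O(2^{u_r}(k_r+\ell\theta_r^c))$. Moreover, $T_r\approx\varphi$ whenever $\delta_0,\dots,\delta_{r-1}$ are false.

\emph{One round.} Let $r<z$. Decompose each $\theta_{r+1}$-bridge $C$ by Lemma~\ref{lem:bridges}(c). Replace its $\theta_r$-bridges by their gated chains, and its other factors by the chains of Lemma~\ref{lem:gates}. The resulting gated chain $\Gamma_C$ simulates $C$ whenever $\delta_0,\dots,\delta_{r-1}$ are false. Together the $\Gamma_C$ have $O(2^{u_r})$ parts, each of cost $O(k_r+\ell\theta_{r+1}^c)$.

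Apply Lemma~\ref{lem:clock} to $T_r$ and the local parts of all $\Gamma_C$. It yields a flag, which we take as $\delta_r$, and a clock. With this clock, apply Lemma~\ref{lem:compress} to each $\Gamma_C$, taking $\chi_0=C[\false]$ and $\chi_1=C[\true]$. These two formulas have cost $\ell\theta_{r+1}^c$ by Lemma~\ref{lem:bridges}(b). The compressed chain simulates $C$ whenever $\delta_0,\dots,\delta_r$ are false, so the invariant holds at level $r+1$.

The round multiplies costs by a fixed polynomial in $2^{u_r}$. So for every sufficiently large absolute constant $\gamma\ge1$, independent of $c$, the number
\begin{equation}\label{eq:recurrence}
k_{r+1}=2^{\gamma u_r}\big(k_r+\ell\theta_{r+1}^c\big)
\end{equation}
bounds the costs of the new chains, of $\delta_r$, and of $\delta_r\wedge T_r$.

\emph{Assembly.} Put $\varphi_z=T_z$ and $\varphi_r=(\delta_r\wedge T_r)\vee(\neg\delta_r\wedge\varphi_{r+1})$ for $r<z$. On any trace, $\varphi_0$ agrees with $T_r$ for the first $r$ such that $\delta_r$ is true, or with $T_z$ if there is none. Hence $\varphi_0\approx\varphi$ on every trace.

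The sketch $T_z$ has $O(1)$ nodes. By Lemmas~\ref{lem:chain} and~\ref{lem:gates}, the formula it denotes has cost $O(k_z+\ell\theta_z^c)$. Since $k_{r+1}\ge2k_r$, Lemma~\ref{lem:basic} gives the same bound for $\varphi_0$, with a constant independent of $\gamma$ and $c$. Taking $\gamma$ large enough, $\varphi$ has cost $2^\gamma(k_z+\ell\theta_z^c)$.

Now let $c=7\gamma+2$. For $r<z$ we have $u_r+\dots+u_{z-1}\le2u_r\le6u_{r+1}$, and the $u_{r+1}$ are distinct positive integers. Unrolling \eqref{eq:recurrence} gives
\[
k_z\le\ell\,2^{cu}\sum_{r<z}2^{(6\gamma-c)u_{r+1}}\le\ell\,2^{cu}\sum_{i\ge1}2^{-(\gamma+2)i}\le\ell\,2^{cu}\,2^{-\gamma-1}.
\]
Also $\ell\theta_z^c=\ell\,2^{cu}2^{-c}\le\ell\,2^{cu}2^{-\gamma-1}$. So $\varphi$ has cost $\ell\,2^{cu}$.

\emph{Running time.} The algorithm stores each auxiliary formula only through its approximation, and each chain as a list of steps. Outside its recursive calls, a call performs syntactic substitutions in time polynomial in the cost bound. For each $r<z$ it makes $O(2^{u_r})$ calls with parameter at most $u-u_{r+1}$. The same geometric sum shows, by induction, that there are at most $2^{cu}$ calls in total.
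\end{proof}

\begin{theorem}\label{thm:main}
There is a polynomial-time algorithm that, given the syntax tree of an LTL formula $\varphi$ in the grammar of Section~\ref{sec:prelim}, outputs the syntax tree of an LTLf+ formula $\Phi$ over the same propositions such that, for every infinite trace $w$,
\[
w\models\varphi\iff w\models\Phi.
\]
In particular, $|\Phi|$ is bounded by a fixed polynomial in $|\varphi|$, independent of the number of propositions. The formula $\Phi$ is a disjunction of formulas of the form $\exists\forall A\wedge\forall\exists B$.
\end{theorem}
\begin{proof}
Let $n=|\varphi|$, and pass to an equivalent prepared formula of weight at most $n$. Its atoms have cost $O(n)$ by Lemma~\ref{lem:basic}. Proposition~\ref{prop:cost}, with $u=\lceil\log_2n\rceil$, gives in polynomial time an approximation of cost $O(n^{c+1})$ for the subformula at each inner node. Theorem~\ref{thm:translate} then yields $\Phi$, in the form \eqref{eq:output}. No step introduces a proposition.
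\end{proof}

For inputs that are already normalized, the translation of \citet{WPDV26} is linear. No translation achieves this for all inputs.

\begin{proposition}\label{prop:lower}
Every LTLf+ formula equivalent to
\[
\varphi_n=\G\F\Big((r_1\vee\dots\vee r_n)\wedge\bigwedge_{i=1}^n(p_i\vee\G\neg p_i)\Big)
\]
has length at least $n^2$, whereas $|\varphi_n|=O(n)$.
\end{proposition}

The proof, in Appendix~\ref{app:lower}, shows that each of $r_1,\dots,r_n$ must occur in $n$ different leaves.

\section{Conclusion}

We have shown that LTL formulas can be translated into LTLf+ in polynomial time, without sharing and without fresh propositions. Using LTLf+ as an intermediate language therefore requires only polynomially longer specifications. Over unboundedly many propositions, the optimal exponent lies between $2$ and a constant, and determining it remains open.

The result concerns formula length and translation time. It does not lower the doubly exponential worst-case size of deterministic automata for LTL. We have not implemented the construction, and its exponent would probably have to be reduced before it could compete with normalization in practice.

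\appendix

\section{Related Work}

\paragraph{Translations to LTLf+.}
\citet{ADRV25} prove that LTL and LTLf+ are equally expressive. They also observe that LTL can be exponentially more succinct than the pure-past variant PPLTL+, in contrast with Theorem~\ref{thm:main}. The closest work is that of \citet{WPDV26}, whose bound $2^{O(n)}$ is the best published one we know. We take two ideas from them: comparing a prefix with its predecessor through chop, and arguing by the convergence of finite evaluations.

\paragraph{Limit behaviors and normal forms.}
Simplifying temporal operators according to which subformulas recur or persist is the method of \citet{EKS20,ERS24}, and the identities in Lemma~\ref{lem:gates} are of this kind. \citet{LP26} have recently used the method for LTL with past. These constructions range over sets of subformulas, whereas our disjunction \eqref{eq:output} ranges over the number of permanent marks of a fence. Marking latest occurrences is in the spirit of latest appearance records \citep{GH82}. Our leaves nest strong and weak LTLf operators freely, so Theorem~\ref{thm:main} does not provide a $\Delta_2$ normal form within LTL.

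\paragraph{Tree contraction.}
Critical nodes and bridges are due to \citet{GMT88}. \citet{KF12} contract the syntax tree of an LTL formula, composing one-hole contexts, in order to evaluate it in parallel on a given finite trace. Their contexts become circuits for that trace. Ours must remain formulas that work on all traces, which is the purpose of Sections~\ref{sec:compress} and~\ref{sec:clock}.

\section{Supplementary Material for Section~\ref{sec:chains}}\label{app:chains}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We first treat a single step. For a Boolean step, $D'=D$ and all claims are immediate. An $\R$-step reduces to a $\U$-step through $V_b\R A=\neg(\neg V_b\U\neg A)$. So let $P=b\U\hole$ and $D'=V_b\U D$. Fix a trace and put $a=a(D)$.

The set $D'_t$ arises from $D_t$ by extending intervals to the left. So $D$ implies $D'$, and the number of intervals does not grow. Let $s\ge a$. Since $b$ fails infinitely often, $V_b$ converges to false at some $q\ge s$. As $D$ converges to false on $[s,q]$, the formula $D'$ converges to false at $s$. By (C), $D'$ converges everywhere. Hence it is a fence with $a(D')=a$.

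(a) Let $(s,t)$ be $D'$-safe with $s$ large. Then $s<e_t(D)$ and $s\notin D'_t$, so $V_b$ fails somewhere in $[s,e_t(D))$. On this interval $V_b$ agrees with $b$. Hence $h_P(s)<e_t(D)$.

(b) For such a pair, (a) shows that $V_b$ and $A$ agree with $b$ and $\psi$ on $[s,h_P(s)]$. The position $h_P(s)$ is decisive, so $V_b\U A$ agrees with $b\U\psi$ at $s$. This proves tracking, and convergence follows from (C).

(c) Let $s$ be enclosed by $D'$, and let $q$ be the first element of $D_\infty$ after $s$. Since $s\notin D'_\infty$, the formula $V_b$ converges to false at some $p\in[s,q)$. For large $t$, the value of $V_b\U A$ at $s$ therefore depends only on the values of $V_b$ and $A$ on $[s,p]$. These positions are enclosed by $D$, so all those values converge.

The empty chain is trivial. For a longer chain $P=O[P']$ with outermost step $O$, apply the induction hypothesis to $P'$, obtaining the fence $D''=\widehat{P'}^*[D]$. The guard of $O$ is still approximated with the larger fence $D''$, so the single-step case applies to $O$ and $D''$. All claims except (a) follow directly. For (a), if $(s,t)$ is $D'$-safe with $s$ large, then $(h_O(s),t)$ is $D''$-safe. Hence $h_P(s)=h_{P'}(h_O(s))<e_t(D)$.

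For the cost bound, take for $D$ the disjunction of the fences of $\psi$ and of all guards. Each of $P^*[A]$ and $D'$ contains each given formula at most once.
\end{proof}

\section{Supplementary Material for Section~\ref{sec:together}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The argument uses nested cycles in the manner of \citet{W79}. Let $\Phi$ be equivalent to $\varphi_n$. Each leaf of $\Phi$, or its negation, states that infinitely many prefixes lie in some regular language. For $\exists A$, this is the language of words that have a prefix satisfying $A$. Take a complete DFA for each of these languages, and form the reachable part of their product. The value of a leaf on a trace depends only on whether the run visits the accepting states of that leaf infinitely often.

Fix $l\le n$. For $1\le i\le n$ define the letters
\[
x_{2i-1}=\{p_1,\dots,p_i\},\qquad x_{2i}=x_{2i-1}\cup\{r_l\}.
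\]
Choose sets of states $Q_{2n}\supseteq\dots\supseteq Q_1$ such that $Q_j$ is a bottom strongly connected component of the product restricted to the letters $x_1,\dots,x_j$. This is possible because $Q_{j+1}$ is closed under these letters. Let the finite word $v$ lead from the initial state into $Q_1$.

Fix $i\le n$. Draw an infinite word $y$ with independent letters, uniform on $\{x_1,\dots,x_{2i}\}$, and obtain $y'$ by replacing every $x_{2i}$ by $x_{2i-1}$. Almost surely, each of the $2i$ letters recurs in $y$, and the sets of states visited infinitely often on $vy$ and $vy'$ are exactly $Q_{2i}$ and $Q_{2i-1}$. Fix such a $y$.

Then $vy\models\varphi_n$, as witnessed by the occurrences of $x_{2i}$. But $vy'\not\models\varphi_n$, since $p_i$ recurs in $y'$ and never occurs there together with one of $r_1,\dots,r_n$. So some leaf distinguishes the two traces. They differ only in $r_l$, so this leaf contains $r_l$. Its accepting states meet $Q_{2i}$ but not $Q_{2i-1}$. Since the sets $Q_j$ are nested, a leaf has this property for at most one $i$.

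Thus $r_l$ occurs in at least $n$ different leaves. Summing over $l$ gives $|\Phi|\ge n^2$.
\end{proof}

\end{document}
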